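\documentclass[11pt]{article}

\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\SwapReg}{\operatorname{SwapReg}}
\newcommand{\SwapAgn}{\operatorname{SwapAgn}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\TV}{\operatorname{TV}}
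\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Fast Rates for Swap-Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In swap-agnostic learning, a forecaster competes with a benchmark that picks a
separate hypothesis for each value of the forecast. \citet{okoroafor2026} proved
that, for a Lipschitz proper loss and a finite class $\cH$, one can achieve with
high probability swap regret $\widetilde O(T^{1/3}(\log|\cH|)^{2/3})$ in $T$
rounds and excess risk $\widetilde O((\log|\cH|/m)^{2/3})$ from $m$ samples.

We give a short, elementary proof of this theorem, with smaller constants. The
algorithm keeps a weight for each swap rule and divides it by $1-r$ in each
round, where $r$ is the scaled regret to that rule. The Cauchy--Schwarz
inequality bounds the growth of the total weight, which gives the online rate.
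The reciprocals of the same weights give the offline rate. The proof needs no
multicalibration, no Bregman divergences, no variance estimates, and no tail
bound other than Markov's. The same algorithm recovers the simultaneous rates
for bounded proper losses and for convex Lipschitz proper losses, and it removes
the convexity assumption from the latter.
\end{abstract}

\tableofcontents

\section{Introduction}

An agnostic learner has to predict nearly as well as the best member of a class
$\cH$. A swap-agnostic learner has to do so on each of its own level sets
\citep{gopalan2023}: its benchmark is a rule $\phi$ that sees the forecast $p$
and answers with a hypothesis $\phi(p)\in\cH$. On a grid of $N+1$ forecasts
there are $|\cH|^{N+1}$ such rules. For a Lipschitz proper loss, rounding a
correct forecast to the grid costs $O(N^{-2})$ in expectation. One therefore
hopes for regret of order $N\log|\cH|+T/N^2$, which is
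$T^{1/3}(\log|\cH|)^{2/3}$ for the best $N$.

The main theorem of \citet[Theorem~4.5]{okoroafor2026} achieves this bound, and
its offline counterpart, with high probability. The proof splits the regret into
a bias and a drift, and bounds the drift from below by a quadratic term using
the curvature of the Bayes risk. It then builds a second-order multicalibration
algorithm that bounds the bias by the same quadratic term. For the offline
statement, the bias and the quadratic term are each transferred to the
population by Freedman's inequality. Finally, the learning rate is tuned so that
the quadratic terms cancel. These terms are carried through every step, yet the
conclusion does not involve them.

\begin{question}[A direct proof]
Can the online and offline rates be proved by tracking the regret alone?
\end{question}

They can, provided the regret enters the weights through the factor $1/(1-r)$
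in place of an exponential.

\subsection{Contributions}

\paragraph{A single proper loss.}
For an $L$-Lipschitz proper loss $\ell$, Theorem~\ref{thm:main} gives, each with
probability at least $1-\delta$,
\begin{align*}
 \SwapReg_T(\ell,\cH)&\le 14L\,T^{1/3}(\log|\cH|)^{2/3}+4L\log(1/\delta),\\
 \SwapAgn_\cD(\ell,\cH)&\le 26L\,(\log|\cH|/m)^{2/3}+8L\log(2/\delta)/m.
\end{align*}
This is Okoroafor's theorem in full. The loss need not be convex, the adversary
is adaptive, the regret is that of the realized forecasts, and a round takes
time $O(N|\cH|)$. The whole proof consists of Lemmas~\ref{lem:parabola}
and~\ref{lem:reciprocal}, the one-paragraph proofs of
Theorems~\ref{thm:online} and~\ref{thm:offline}, and a substitution.

\paragraph{Families of losses.}
One further telescoping lemma handles infinite families. A single forecaster
attains the same rates, up to logarithms, for all $1$-Lipschitz proper losses
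(Theorem~\ref{thm:all-lipschitz}). \citet[Theorems~4.10 and~6.2]{okoroafor2026}
needs either convexity or, offline, an extra term $m^{-1/2}$. We also recover
that paper's square-root rate for all bounded proper losses
(Theorem~\ref{thm:bounded}). The main theorem does not depend on these
extensions.

\subsection{Technical overview}

Let $r$ be the regret in one round divided by $4L$. If the forecast is $p$ and
the outcome has mean $\nu$, then the mean of $r$ is at most $\frac12(\nu-p)^2$.
This is all we use about the loss. We use it for every $\nu$, however, and
applying it to a reweighted outcome distribution shows that $1/(1-r)$ has mean
at most $1+2(\mu-p)^2$ when the outcome has mean $\mu$. A forecaster who knew
$\mu$ could thus keep the expected growth factor of every weight
$W=\prod_t(1-r_t)^{-1}$ at most $1+1/(2N^2)$ by rounding $\mu$. By the minimax
theorem, a forecaster who does not know $\mu$ can do the same for the total
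weight. Since $W\ge\exp(\sum_tr_t)$, this bounds the regret.

The reason for the factor $1/(1-r)$ appears offline. The reciprocal
$1/W=\prod_t(1-r_t)$ is affine in each $r_t$, so its conditional growth depends
only on the conditional mean of $r_t$, which is the scaled population regret. A
rule with large population regret therefore has small $1/W$ with high
probability. But we already know that no weight is large.

\subsection{Relation to prior work}

The only earlier proof of the theorem that we know is that of
\citet{okoroafor2026}. We keep its weights on swap rules, their factorization
over buckets, and its offline predictor. Lemma~\ref{lem:parabola} takes the
place of its bias--drift identity, Bregman bound and quadratic-growth inequality
(Lemmas~2.1, 4.1 and~4.2 there). Lemma~\ref{lem:reciprocal} and the minimax step
take the place of its grid oracle with quadratic slack, offset exponential
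inequality and variance-corrected potential (Lemmas~3.4 and~3.5 and
Theorem~3.3). Its two applications of Freedman's inequality (Theorem~3.7 and
Lemma~3.8) give way to the inequality $1-u\le e^{-u}$. We do not revisit its
lower bounds.

Nearby results also use second-order estimates. For the squared loss and linear
hypotheses, \citet{luo2025} obtain $\widetilde O(T^{1/3})$ for swap regret
averaged over the learner's draws, and $\widetilde O(T^{3/5})$ for realized swap
regret after a concentration step. \citet{hu2025} obtain $\widetilde O(T^{1/3})$
for $\ell_2$ swap multicalibration from a second-order experts algorithm and
Freedman's inequality. \citet{liu2026} obtain
$\widetilde O(T^{1/3}(\log|\cH|)^{2/3})$ for all mixable proper losses at once,
but for regret without swaps. They too cancel a second-order correction against
the drift.

Our argument belongs to defensive forecasting. \citet{vovk2007} and
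\citet{chernov2010} treat exponentiated regret as the capital of a gambler, and
compete with experts whose advice depends continuously on the forecast. Swap
rules are discontinuous experts of this kind. The minimax step is Hart's
argument for calibration \citep[see][]{foster1998}, which \citet{vovk2005}
applied to general gambling strategies. A quadratic rounding cost also underlies
the $T^{1/3}$ rate of \citet{fishelson2025}. Lemma~\ref{lem:reciprocal} is an
analogue of the fact that a proper loss is mixable when its curvature is
dominated by that of the log loss \citep{vanerven2012}. Its Cauchy--Schwarz step
is the classical comparison of Hellinger affinity with total variation
\citep{lecam1973}. \citet{wintenberger2017} and \citet{hoeven2023} modify online
algorithms so that they convert to batch learners with high probability, and our
update serves the same purpose. It is a relative of the Prod update
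\citep{cesabianchi2007}, which multiplies by $1+r$. What we add is
Lemma~\ref{lem:reciprocal} and the observation that one product then proves both
halves of the theorem.

\section{Preliminaries}

We use the model of \citet{okoroafor2026}. Outcomes lie in $\{0,1\}$ and
forecasts in $\Gamma_N=\{0,1/N,\dots,1\}$. The class $\cH$ is a finite set of
measurable functions $\cX\to[0,1]$. A \emph{swap rule} is a map
$\phi:\Gamma_N\to\cH$. Logarithms are natural, and $\delta\in(0,1)$.

\subsection{Swap-agnostic learning}

A predictor $\hat p$ assigns to each $x\in\cX$ a distribution on $\Gamma_N$. Its
excess risk for a loss $\ell:[0,1]\times\{0,1\}\to\R$ and a distribution $\cD$
on $\cX\times\{0,1\}$ is
\[
 \SwapAgn_\cD(\ell,\cH)=\max_\phi\,
 \E_{(X,Y)\sim\cD,\ p\sim\hat p(X)}\bigl[\ell(p,Y)-\ell(\phi(p)(X),Y)\bigr].
\]

\subsection{Online protocol and swap regret}

In round $t$ the learner sees $x_t$, announces a distribution $\psi_t$ on
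$\Gamma_N$, draws $p_t\sim\psi_t$, and sees $y_t$. The adversary may use all
earlier rounds, and may use $\psi_t$ to choose $y_t$, but does not see the draw
first. That is, $p_t$ has law $\psi_t$ given the earlier rounds, $x_t$ and
$y_t$. The swap regret is
\[
 \SwapReg_T(\ell,\cH)=\max_\phi\sum_{t=1}^T
 \bigl[\ell(p_t,y_t)-\ell(\phi(p_t)(x_t),y_t)\bigr].
\]

\subsection{Conditional risks and proper losses}

For $f:\{0,1\}\to\R$ and $\nu\in[0,1]$, write $\E_\nu f=(1-\nu)f(0)+\nu f(1)$.
A loss is \emph{proper} if $\E_p\ell(p,\cdot)\le\E_p\ell(q,\cdot)$ for all
$p,q\in[0,1]$. It is \emph{$L$-Lipschitz}, for $L>0$, if
$|\ell(p,y)-\ell(q,y)|\le L|p-q|$ for all $p,q,y$. We need only the standard
fact that a wrong forecast has at most quadratic cost.

\begin{lemma}[Quadratic upper bound]\label{lem:parabola}
If $\ell$ is proper and $L$-Lipschitz, then for all $p,q,\nu\in[0,1]$,
\[
 \E_\nu[\ell(p,\cdot)-\ell(q,\cdot)]\le2L(\nu-p)^2.
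\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:parabola}]
Let $d=\ell(p,\cdot)-\ell(\nu,\cdot)$. Properness at $\nu$ bounds the left side
by $\E_\nu d$, and properness at $p$ gives $\E_pd\le0$. So the left side is at
most $\E_\nu d-\E_pd=(\nu-p)(d(1)-d(0))\le2L(\nu-p)^2$.
\end{proof}

\section{Reciprocal Weights}

This section controls any finite family of functions that satisfy the conclusion
of Lemma~\ref{lem:parabola}, normalized as follows.

\begin{definition}[Admissible score]
A bounded measurable function $r:\cX\times\Gamma_N\times\{0,1\}\to\R$ is an
\emph{admissible score} if
\[
 \E_\nu\,r(x,p,\cdot)\le\tfrac12(\nu-p)^2
 \qquad\text{for all }x\in\cX,\ p\in\Gamma_N,\ \nu\in[0,1].
\]
\end{definition}

Taking $\nu\in\{0,1\}$ shows that $r\le\frac12$. Fix a finite family $\cR$ of
admissible scores, with repetitions allowed, and write $r_t=r(x_t,p_t,y_t)$.

\subsection{Algorithm}

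\begin{algorithm}[H]
\caption{Reciprocal weights}\label{alg}
\begin{algorithmic}[1]
\State Set $W_0(r)=1$ for all $r\in\cR$. Throughout, $Z_t=\sum_{r\in\cR}W_t(r)$.
\For{$t=1,2,\dots$}
 \State Observe $x_t$ and let
 $\displaystyle G_t(p,y)=\sum_{r\in\cR}\frac{W_{t-1}(r)}{Z_{t-1}}\cdot
 \frac1{1-r(x_t,p,y)}$.
 \State Choose $\psi_t$ with $\E_{p\sim\psi_t}G_t(p,y)\le1+\frac1{2N^2}$ for
 both $y\in\{0,1\}$.
 \State Draw $p_t\sim\psi_t$, observe $y_t$, and set
 $W_t(r)=W_{t-1}(r)/(1-r_t)$ for all $r\in\cR$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Online guarantee]\label{thm:online}
The distribution $\psi_t$ in Algorithm~\ref{alg} always exists. With probability
at least $1-\delta$,
\begin{equation}\label{eq:online}
 \max_{r\in\cR}\sum_{t=1}^Tr_t\ \le\ \log Z_T\ \le\
 \log\frac{|\cR|}\delta+\frac T{2N^2}.
\end{equation}
\end{theorem}

The proof rests on one inequality about functions on two points.

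\begin{lemma}[Reciprocal inequality]\label{lem:reciprocal}
Let $p\in[0,1]$, and let $f:\{0,1\}\to\R$ satisfy
$\E_\nu f\ge1-\frac12(\nu-p)^2$ for all $\nu\in[0,1]$. Then
$\E_\mu[1/f]\le1+2(\mu-p)^2$ for all $\mu\in[0,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reciprocal}]
The hypothesis gives $f\ge\frac12$. Define $\nu$ by reweighting $\mu$ by
$f^{-2}$: with $c=(\E_\mu f^{-2})^{1/2}$,
\[
 \sqrt\nu=\frac{\sqrt\mu}{cf(1)},\qquad
 \sqrt{1-\nu}=\frac{\sqrt{1-\mu}}{cf(0)}.
\]
Put $B=\sqrt\mu\sqrt\nu+\sqrt{1-\nu}\sqrt{1-\mu}$. Then $\E_\mu[1/f]=cB$ and
$\E_\nu f=B/c$, so by Cauchy--Schwarz,
\[
 \E_\mu[1/f]\cdot\E_\nu f=B^2\le(\mu+1-\nu)(\nu+1-\mu)
 =1-(\nu-\mu)^2\le\E_\nu f+(\mu-p)^2.
\]
The last step uses the hypothesis and
$\frac12(\nu-p)^2\le(\nu-\mu)^2+(\mu-p)^2$. Divide by $\E_\nu f\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Every $\mu\in[0,1]$ is within $1/(2N)$ of some $p\in\Gamma_N$. The minimax
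theorem for the finite matrix $G_t$, followed by Lemma~\ref{lem:reciprocal} for
each $f=1-r(x_t,p,\cdot)$, gives
\[
 \min_\psi\max_{y\in\{0,1\}}\E_{p\sim\psi}G_t(p,y)
 =\max_{\mu\in[0,1]}\min_{p\in\Gamma_N}\E_\mu G_t(p,\cdot)\le1+\frac1{2N^2}.
\]
So $\psi_t$ exists. Since $Z_t=Z_{t-1}G_t(p_t,y_t)$, averaging over $p_t$ gives
$\E Z_t\le(1+\frac1{2N^2})\E Z_{t-1}$, and hence
$\E Z_T\le|\cR|e^{T/(2N^2)}$. The second inequality in \eqref{eq:online} is now
Markov's inequality. The first holds because $1-u\le e^{-u}$ implies
$\exp(\sum_tr_t)\le W_T(r)\le Z_T$.
\end{proof}

\begin{remark}[An explicit choice of $\psi_t$]\label{rem:explicit}
The usual two-point rule \citep{foster1999,okoroafor2026} can replace the
minimax theorem. Let $D(p)=G_t(p,1)-G_t(p,0)$. If $D(0)\le0$, forecast $0$; then
$G_t(0,1)\le G_t(0,0)\le1$ by Lemma~\ref{lem:reciprocal}. Failing that, if
$D(1)\ge0$, forecast $1$, for the symmetric reason. Otherwise take the first
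adjacent grid points $a<b$ with $D(a)>0\ge D(b)$, and mix them so that $D$ has
mean zero. The expected payoff is then the same for both outcomes, and
Lemma~\ref{lem:reciprocal} with $\mu=(a+b)/2$ bounds it by $1+1/(2N^2)$. In
particular, $\psi_t$ can be taken to be a measurable function of $x_t$ and the
weights.
\end{remark}

\subsection{Offline conversion}

Run Algorithm~\ref{alg} on $m$ i.i.d.\ examples from $\cD$. Let $\pi_t(x)$ be
the distribution it would announce in round $t$ on the context $x$; the map
$\pi_t$ depends only on the first $t-1$ rounds. Output
$\hat p(x)=\frac1m\sum_{t=1}^m\pi_t(x)$.

\begin{theorem}[Offline guarantee]\label{thm:offline}
With probability at least $1-\delta$ over the sample and the learner's draws,
\[
 \max_{r\in\cR}\ \E_{(X,Y)\sim\cD,\ p\sim\hat p(X)}\,r(X,p,Y)
 \le\frac2m\log\frac{2|\cR|}\delta+\frac1{2N^2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
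Let $\bar r_t=\E_{(X,Y)\sim\cD,\,p\sim\pi_t(X)}\,r(X,p,Y)$, which is the mean of
$r_t$ given the first $t-1$ rounds. We must bound $\frac1m\sum_t\bar r_t$. Write
\[
 \exp\Bigl(\sum_{t=1}^m\bar r_t\Bigr)=W_m(r)\,M(r),
 \qquad M(r)=\prod_{t=1}^me^{\bar r_t}(1-r_t).
\]
The $t$th factor of $M(r)$ is positive and has conditional mean
$e^{\bar r_t}(1-\bar r_t)\le1$, so $\E M(r)\le1$. By Markov's inequality and by
\eqref{eq:online}, each of
\[
 \sum_{r\in\cR}M(r)\le\frac{2|\cR|}\delta
 \qquad\text{and}\qquad
 \sum_{r\in\cR}W_m(r)\le\frac{2|\cR|}\delta\,e^{m/(2N^2)}
\]
fails with probability at most $\delta/2$. Multiply the two bounds and take
logarithms.
\end{proof}

\section{Lipschitz Proper Losses}

\subsection{A single Lipschitz loss}

The main theorem follows by taking the scores to be the regrets themselves.

\begin{theorem}[Single Lipschitz proper loss]\label{thm:main}
Let $\ell$ be proper and $L$-Lipschitz, and let $\cH$ be finite. For every
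$N\ge1$ there are an online learner and an offline learner that satisfy, each
with probability at least $1-\delta$,
\begin{align}
 \SwapReg_T(\ell,\cH)&\le4L\Bigl[(N+1)\log|\cH|+\log\frac1\delta
   +\frac T{2N^2}\Bigr],\label{eq:main-online}\\
 \SwapAgn_\cD(\ell,\cH)&\le\frac{8L}m\Bigl[(N+1)\log|\cH|+\log\frac2\delta
   +\frac m{4N^2}\Bigr].\label{eq:main-offline}
\end{align}
For $|\cH|\ge2$, the choice $N=\lceil(n/\log|\cH|)^{1/3}\rceil$, with $n=T$ or
$n=m$ respectively, gives
\begin{align*}
 \SwapReg_T(\ell,\cH)&\le14L\,T^{1/3}(\log|\cH|)^{2/3}+4L\log(1/\delta),\\
 \SwapAgn_\cD(\ell,\cH)&\le26L\,(\log|\cH|/m)^{2/3}+8L\log(2/\delta)/m.
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:parabola}, the $|\cH|^{N+1}$ scores
\[
 r_\phi(x,p,y)=\frac{\ell(p,y)-\ell(\phi(p)(x),y)}{4L}
\]
are admissible. Theorems~\ref{thm:online} and~\ref{thm:offline} give
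\eqref{eq:main-online} and \eqref{eq:main-offline}. Now put
$U=n^{1/3}(\log|\cH|)^{2/3}$. If $\log|\cH|\le n$, the stated $N$ satisfies
$(N+1)\log|\cH|\le3U$ and $n/N^2\le U$, which gives the last two bounds. If
$\log|\cH|>n$, they hold because no loss difference exceeds $L$.
\end{proof}

This completes the proof of the main theorem. (If $|\cH|=1$, take $N=n$ to make
the brackets in \eqref{eq:main-online} and \eqref{eq:main-offline}
$O(\log(2/\delta))$.)

\begin{remark}[Running time and finite families]
As in \citet[Proposition~3.2]{okoroafor2026}, the weights factor:
$W_t(r_\phi)=\prod_pW_{t,p}(\phi(p))$, where $W_{t,p}$ collects the rounds with
forecast $p$. Thus $G_t(p,y)$ is an average over $h\in\cH$ with weights
$W_{t-1,p}(h)$, and with Remark~\ref{rem:explicit} a round takes $O(N|\cH|)$
operations. For a finite family $\mathcal L$ of $L$-Lipschitz proper losses,
pooling their scores makes Theorem~\ref{thm:main} hold for all of them at once,
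with $\delta/|\mathcal L|$ in place of $\delta$ inside the logarithms.
\end{remark}

\subsection{All Lipschitz proper losses through thresholds}

From here on we treat the two settings together. Online, let $n=T$ and let $Q$
denote the average over the triples $(x_t,p_t,y_t)$. Offline, let $n=m$ and let
$Q$ denote expectation over $(x,y)\sim\cD$ and $p\sim\hat p(x)$. Then
\[
 \Err(\ell)=\max_\phi Q\bigl[\ell(p,y)-\ell(\phi(p)(x),y)\bigr]
\]
equals $\SwapReg_T(\ell,\cH)/T$ or $\SwapAgn_\cD(\ell,\cH)$. In either setting,
with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
 \max_{r\in\cR}Q[r]\le\eps:=\frac2n\log\frac{2|\cR|}\delta+\frac1{2N^2}.
\end{equation}
Assume $n\ge2$, and write $H_k=\sum_{i=1}^k1/i$ and
$\Delta_\ell(p)=\ell(p,1)-\ell(p,0)$.

\begin{theorem}[All Lipschitz proper losses]\label{thm:all-lipschitz}
In either setting there is a learner such that, with probability at least
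$1-\delta$, all $1$-Lipschitz proper losses $\ell$ simultaneously satisfy
\[
 \Err(\ell)=O\left(\log n\cdot\left[\Bigl(\frac{\log(n|\cH|)}n\Bigr)^{2/3}
 +\frac{\log(1/\delta)}n\right]\right).
\]
\end{theorem}

We need scores that do not depend on the loss. Suppose that the points
$0=s_0<\dots<s_k=1$ include $\Gamma_N$ and every value of every $h\in\cH$, and
fix $\kappa>0$. For the interval $J_j=[s_{j-1},s_j]$ and $p\in\Gamma_N$, let
$a_j(p)=\kappa+\operatorname{dist}(p,J_j)$. Let $\sigma_j(p)=1$ if
$p\le s_{j-1}$ and $\sigma_j(p)=-1$ if $p\ge s_j$. Define
\[
 r_{j,h}(x,p,y)=2a_j(p)\bigl[\sigma_j(p)(y-p)-a_j(p)\bigr]\,
 \1\{J_j\text{ lies between }p\text{ and }h(x)\}.
\]
These scores are admissible, because $2a(z-a)\le z^2/2$ for all real $a$ and
$z$. The next lemma uses a finite form of the threshold decomposition of proper
losses \citep{schervish1989,kleinberg2023}.

\begin{lemma}[Telescoping over thresholds]\label{lem:telescope}
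For $\gamma\in\Gamma_N$, let
$A_\gamma=\max\{0,\max_{j,h}Q[\1\{p=\gamma\}r_{j,h}]\}$. For every proper loss
$\ell$, the numbers $w_j=\Delta_\ell(s_{j-1})-\Delta_\ell(s_j)$ are nonnegative,
and
\[
 \Err(\ell)\le\sum_{j=1}^kw_j
 \Bigl(\kappa+\sum_{\gamma\in\Gamma_N}\frac{A_\gamma}{2a_j(\gamma)}\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:telescope}]
Let $d_j=\ell(s_{j-1},\cdot)-\ell(s_j,\cdot)$. The affine function
$\nu\mapsto\E_\nu d_j$ has slope $w_j$. By properness it is nonpositive at
$s_{j-1}$ and nonnegative at $s_j$. Hence $w_j\ge0$ and
$w_j(y-s_j)\le d_j(y)\le w_j(y-s_{j-1})$. So crossing $J_j$ in the direction
away from $p$ lowers the loss by at most
$w_j[\sigma_j(p)(y-p)-a_j(p)+\kappa]$. Summing over the intervals between $p$
and $h(x)$ gives
\[
 \ell(p,y)-\ell(h(x),y)\le\sum_{j=1}^kw_j
 \Bigl(\kappa+\frac{r_{j,h}(x,p,y)}{2a_j(p)}\Bigr).
\]
Put $h=\phi(p)$, apply $Q$, and split according to the value of $p$.
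\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all-lipschitz}]
Let $\Lambda=\log(n|\cH|)$. We may assume $\Lambda\le n$, since
$\Err(\ell)\le1$. Take $N=\lceil(n/\Lambda)^{1/3}\rceil$, $k=nN$, $s_j=j/k$ and
$\kappa=1/k$. Round the hypotheses to the points $s_j$, which changes
$\Err(\ell)$ by at most $1/k$. Let $\cR$ consist of the scores obtained by
choosing, separately for each forecast value, either $0$ or one of the
$r_{j,h}$. These are admissible, $|\cR|=(k|\cH|+1)^{N+1}$, and \eqref{eq:eps}
says that $\sum_\gamma A_\gamma\le\eps$.

For a $1$-Lipschitz loss, $w_j\le2/k$. For fixed $\gamma$, the numbers
$ka_j(\gamma)$ lie in $\{1,\dots,k\}$ and take each value at most twice.
Lemma~\ref{lem:telescope} and the rounding error therefore give
$\Err(\ell)\le3/k+2H_k\eps$. Finally, $H_k=O(\log n)$ and
$\eps=O((\Lambda/n)^{2/3}+\log(1/\delta)/n)$.
\end{proof}

\section{Bounded Proper Losses}

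The same scores, restricted to one forecast value at a time, give Theorem~5.2 of
\citet{okoroafor2026}. The harmonic sum below follows that paper and
\citet{huwu2024}. We keep its finite-range assumption, which cannot be dropped
online \citep{liu2026}.

\begin{theorem}[Bounded proper losses]\label{thm:bounded}
Suppose that all $h\in\cH$ take values in a common set of size $K$. In either
setting there is a learner such that, with probability at least $1-\delta$, all
proper losses with $|\ell|\le1$ simultaneously satisfy
\[
 \Err(\ell)=O\left(\log n\cdot\sqrt{\frac{\log(2nK|\cH|/\delta)}n}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $\Lambda=\log(2nK|\cH|/\delta)$. We may assume $\Lambda\le n$, since
$\Err(\ell)\le2$. Take $N=\lceil\sqrt{n/\Lambda}\,\rceil$ and $\kappa=1/N$. Let
the $s_j$ list $\Gamma_N$ together with the $K$ values, so that $k\le N+K$. Let
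$\cR$ consist of the $(N+1)k|\cH|$ admissible scores $\1\{p=\gamma\}r_{j,h}$. By
\eqref{eq:eps}, every $A_\gamma$ is at most $\eps=O(\Lambda/n)$.

For fixed $j$, the $i$th nearest grid point $\gamma$ on either side of $J_j$ has
$a_j(\gamma)\ge i/N$. Hence $\sum_\gamma1/(2a_j(\gamma))\le NH_N$. Also
$\sum_jw_j=\Delta_\ell(0)-\Delta_\ell(1)\le4$. Lemma~\ref{lem:telescope} gives
$\Err(\ell)\le4/N+4NH_N\eps$, which is the claimed bound.
\end{proof}

\section{Discussion and Open Problems}

The proof of Theorem~\ref{thm:main} extends to any finite outcome set, a
direction raised by \citet{okoroafor2026}. Let forecasts be distributions on $b$
outcomes, and read $|p-q|$ as total variation distance throughout.
Lemma~\ref{lem:parabola} holds because
$\E_\nu d-\E_pd\le\TV(\nu,p)(\max d-\min d)$. Lemma~\ref{lem:reciprocal} holds
with $\nu_y\propto\mu_y/f(y)^2$, because
\[
 \Bigl(\sum_y\sqrt{\mu_y\nu_y}\Bigr)^2
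 \le\sum_y\min(\mu_y,\nu_y)\sum_y\max(\mu_y,\nu_y)=1-\TV(\mu,\nu)^2.
\]
With forecasts in a $\rho$-net $\Gamma$ of the simplex, the minimax proof then
gives \eqref{eq:main-online} and \eqref{eq:main-offline} with $|\Gamma|$ in
place of $N+1$ and $\rho$ in place of $1/(2N)$. For fixed $b$ and $\delta$, a
net of size $O(\rho^{1-b})$ yields swap regret
$O(LT^{(b-1)/(b+1)}(\log|\cH|)^{2/(b+1)})$ when $|\cH|\ge2$. We prove no
matching lower bound. The algorithm also still enumerates $\cH$, so it does not
settle the question of oracle efficiency posed in the same paper.

\end{document}
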